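\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{prob}{Problem}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\tmax}{T_{\max}}

\title[Each Extra Strand Saves at Most One Read]{Each Extra Strand Saves at Most One Read:\\ Random Access for Linear DNA Storage Codes\\ with Few Distinct Strands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the random access coverage depth problem for DNA storage, $k$ information strands are encoded with a generator matrix $G$, and error-free reads are drawn uniformly from its columns. The quantity $\tmax(G)$ is the largest expected number of reads needed to recover one information strand; without coding it equals $k$. A standard way of doing better is to repeat columns many times, and a repeated column does not call for a new DNA sequence. We ask how many reads can be saved if $G$ has only $k+r$ \emph{distinct} columns, each of which may be repeated at will.

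We prove that $\tmax(G)\ge k-r$ for every such matrix, systematic or not, over every finite field. The bound is asymptotically tight: as $L=\ln(k/r)$ grows, the optimum is $k-r+r(1+\ln L)/L+O(r\ln^2L/L^2)$, uniformly in the field and in $r$. Up to the same error term, we find the optimum among matrices with at most $xk+r$ columns, for every integer $x\ge2$. Within this error, it is attained by appending identity matrices to an MDS code, as proposed by Gruica, Bar-Lev, Ravagnani and Yaakobi, or to a direct sum of simple parity codes. For $r=1$ we determine the optimum exactly for every $k$. The best number of identity matrices for the simple parity code, which was believed to be three, turns out to be $(1+o(1))\ln k/\ln\ln k$.
\end{abstract}

\section{Introduction}

A DNA storage system is paid for twice: once when the strands that encode the data are synthesized, and again whenever they are sequenced. The sequencer returns randomly sampled copies of the stored strands, called \emph{reads}, so the second cost depends on how many reads must be collected before decoding succeeds. Coding can lower this number at the price of synthesizing more. For recovery of the whole message, this trade-off was examined in~\cite{chandak}.

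Bar-Lev, Sabary, Gabrys and Yaakobi~\cite{cover} posed the corresponding \emph{random access} problem. Here $k$ information strands are encoded with a matrix $G\in\F_q^{k\times n}$, the user wants only one of them, and $\tmax(G)$ denotes the expected number of reads for the worst request. Uncoded storage gives $\tmax(G)=k$, and suitable codes give less. The starting point of this paper is the work of Gruica, Bar-Lev, Ravagnani and Yaakobi~\cite{GBRY}. They proved that the expected recovery times of the $n$ stored columns always average to $k$. A systematic matrix can therefore beat $k$ only by making some columns slower than others. They achieved this with the matrices $G^x$, in which the identity part of a systematic matrix $G$ appears $x$ times. They gave formulas for $\tmax(G^x)$ for MDS and simplex codes, left the best choice of $x$ open, and reported experiments suggesting that $x=3$ is always optimal for the simple parity code.

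Much progress has followed. Better matrices were constructed in~\cite{GMZ,first,bodur,WY}, and the case $k=2$ was solved in~\cite{first}. For large $k$, binary matrices related to LT codes achieve about $0.7869k$~\cite{HBY}, and about $0.7939k$ is achievable over every finite field~\cite{BEG}. An asymptotic lower bound of $\pi k/4$ holds for symmetric ensembles of bounded column weight~\cite{HBY,BEG}. For arbitrary matrices, the bounds $(k+1)/2$ and $n-\frac{n(n-k)}{k}(H_n-H_{n-k})$ of~\cite{cover} were strengthened by Wang and Yaakobi~\cite{WY}, who deduced that the simple parity code is optimal when $n=k+1$. The duality conjecture of~\cite{GBRY} was proved in~\cite{BLMS}.

In these works the length $n$ is either prescribed or allowed to grow freely. The matrices $G^x$ suggest another way to count. If $G$ has $r$ parity columns, then $G^x$ has $xk+r$ columns but only $k+r$ different ones. The others merely specify the proportions in which $k+r$ sequences are mixed. This leads to the question studied here, which to our knowledge has not been raised before:
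\begin{center}
\emph{How many reads can $r$ extra sequences save, if the mixing proportions are free?}
\end{center}
Lower bounds that apply to all matrices do not register $r$. When $n$ is unrestricted, the constructions above prevent them from exceeding $(0.794+o(1))k$. We show that, for linear codes and error-free reads, the answer is at most $r$, and that it is $(1-o(1))r$ when $k/r$ is large.

The paper proceeds as follows. Section~\ref{sec:def} states the problem and explains why non-systematic matrices are the main obstacle. Section~\ref{sec:time} passes to continuous time and proves our main tool, which compares the recovery time of an arbitrary vector with that of a stored strand. In Section~\ref{sec:lower} we prove that $\tmax(G)\ge k-r$ for every matrix with at most $k+r$ distinct columns (Theorem~\ref{thm:lower}). Section~\ref{sec:asym} determines the optimum up to $O(r\ln^2L/L^2)$ as $L=\ln(k/r)\to\infty$, both with unrestricted length and with length at most $xk+r$ for $x\ge2$ (Theorem~\ref{thm:asym}). To this accuracy, the construction of~\cite{GBRY} is optimal among all linear codes with the same budget. We also show there that systematic matrices lose nothing when the length is unrestricted, $r$ is fixed and $k$ is large. Section~\ref{sec:one} solves the case $r=1$ exactly (Theorem~\ref{thm:one}) and shows that the optimal $x$ for the simple parity code is unbounded. Section~\ref{sec:future} lists open questions.

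\section{Problem Statement}\label{sec:def}

We fix a prime power $q$ and an integer $k\ge2$. We write $[n]=\{1,\dots,n\}$, $H_n=1+1/2+\dots+1/n$, and $e_1,\dots,e_k$ for the standard basis of $\F_q^k$. The letter $G$ denotes a matrix over $\F_q$ with $k$ rows and rank $k$. We assume that it has no zero column, since deleting one does not increase any recovery time.

Columns of $G$ are drawn independently and uniformly at random. For a nonzero $v\in\F_q^k$, let $\tau_v(G)$ be the number of draws until $v$ lies in the span of the drawn columns, and let
\[
\tmax(G)=\max_{i\in[k]}\E[\tau_{e_i}(G)].
\]

\begin{definition}
Two columns of $G$ are \textbf{copies of the same strand} if they are proportional. We denote by $N$ the number of distinct strands, by $g_1,\dots,g_N$ representatives of them, and by $n_j$ the number of copies of $g_j$.
\end{definition}

Our constructions use only identical copies, so all results also hold if one counts literally distinct columns.

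\begin{prob}[\textbf{Random access with few distinct strands}]\label{prob}
For $r\ge0$ and $n\ge k$, let $T_q(n,k;r)$ be the minimum of $\tmax(G)$ over all $G$ with at most $n$ columns and at most $k+r$ distinct strands. Determine $T_q(n,k;r)$ and $T_q(k;r)=\inf_n T_q(n,k;r)$.
\end{prob}

The identity matrix shows that both values are at most $k$.

\begin{notation}
For a systematic matrix $G=(I_k\mid R)$ and an integer $x\ge1$, we write $G^x=(I_k\mid\dots\mid I_k\mid R)$, with $x$ identity blocks, as in~\cite{GBRY}.
\end{notation}

\begin{remark}\label{rem:sys}
For systematic matrices, the bound $\tmax(G)\ge k-r$ follows quickly from~\cite[Theorem~1]{GBRY}. If $G$ has $n$ columns, that theorem gives $\sum_j n_j\E[\tau_{g_j}(G)]=kn$. Each term is at most $n$, because $\E[\tau_{g_j}(G)]\le n/n_j$. Hence the $k$ information strands contribute at least $(k-r)n$, and they have at most $n$ copies in total.
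\end{remark}

This argument says nothing about vectors that are not stored. One cannot simply replace such vectors by stored strands, as the next example shows. It uses weight-two columns in the manner of~\cite{GMZ,first}, but no systematic columns.

\begin{example}\label{ex:nonsys}
Let $K$ be the subgroup of order $7$ of $\F_{29}^*$. Let $G$ have the $21$ columns $e_1+ae_2$, $e_2+ae_3$ and $e_3+ae_1$, with $a\in K$. The cyclic shift and the diagonal matrices over $K$ permute the strands transitively. Thus every stored strand has expectation $3$, by~\cite[Theorem~1]{GBRY}.

Since $-1\notin K$, three columns from three different families are independent. The sets of columns that do not span $e_1$ are therefore the empty set, the $21$ singletons, $168$ pairs, and the larger subsets of the second family. By~\cite[Lemma~1]{GBRY},
\[
\tmax(G)=1+\frac{21}{20}+\frac{168}{190}+\sum_{s=3}^7\frac{\binom7s}{\binom{20}s}=\frac{113}{38}<3.
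\]
So every information strand is recovered faster than every stored strand.
\end{example}

\section{Recovery in Continuous Time}\label{sec:time}

As is customary for coupon collector problems (see~\cite{FGT}, and~\cite{BEG} for the present setting), we let the reads arrive according to a Poisson process. Its rate $W>0$ is a parameter that we choose later.

\begin{notation}\label{not:time}
Strand $j$ is read at rate $w_j=Wn_j/(n_1+\dots+n_N)$, so that $\sum_jw_j=W$. Its first read occurs at time $\xi_j$. The $\xi_j$ are independent and exponential with rates $w_j$. Let $V(t)$ be the span of the strands read by time $t$, and let $V_j(t)$ be the span of those among them that are different from strand $j$. For $v\ne0$ put
\[
\sigma_v=\inf\{t: v\in V(t)\},\qquad A_{v,j}=\inf\{t:v\in V_j(t)\},\qquad Y_j=A_{g_j,j}.
\]
Here $\inf\emptyset=\infty$, and we set $e^{-\infty}=0$. Strand $j$ is \textbf{innovative} if $\xi_j<Y_j$. We denote by $\varepsilon_j$ the probability that it is not innovative.
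\end{notation}

The gaps between reads have mean $1/W$ and are independent of the columns drawn. Hence
\begin{equation}\label{eq:wald}
\E[\tau_v(G)]=W\,\E[\sigma_v].
\end{equation}
Moreover, if $A$ is a random variable in $[0,\infty]$ that is independent of $\xi_j$, then
\begin{equation}\label{eq:min}
w_j\,\E[\min(A,\xi_j)]=1-\E[e^{-w_jA}].
\end{equation}
The following lemma restates~\cite[Theorem~1]{GBRY}; see also~\cite[Lemma~2]{BLMS}.

\begin{lemma}\label{lem:sum}
We have $\varepsilon_j=\E[e^{-w_jY_j}]=1-w_j\E[\sigma_{g_j}]$ for all $j$, and $\sum_{j}\varepsilon_j=N-k$.
\end{lemma}
\begin{proof}
The variables $\xi_j$ and $Y_j$ are independent and $\sigma_{g_j}=\min(\xi_j,Y_j)$, so the first claim follows from~\eqref{eq:min}. A strand is innovative exactly when its first read raises $\dim V(t)$. Almost surely, this happens for exactly $k$ strands.
\end{proof}

We use two classical results.
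\begin{itemize}
\item \emph{Harris' inequality}~\cite{harris}. Under a product measure on the subsets of a finite set, an increasing event and a decreasing event are nonpositively correlated.
\item \emph{The Birnbaum--Esary--Marshall theorem}~\cite{BEM}. If $A$ is the lifetime of a coherent (monotone) system whose components have independent exponential lifetimes, then $-t^{-1}\ln\Pr[A>t]$ is nondecreasing in $t>0$.
\end{itemize}
The second result applies to $\sigma_v$, and to $A_{v,j}$ whenever $v$ is in the span of the strands other than $j$. Indeed, say that a strand fails when it is first read, and that the system fails when $v$ is recovered.

\begin{lemma}\label{lem:tail}
If $\E[\sigma_v]\le1$, then $\Pr[\sigma_v>t]\le e^{1-t}$ for all $t\ge1$.
\end{lemma}
\begin{proof}
Reads in disjoint time intervals are independent, so $\Pr[\sigma_v>t+s]\le\Pr[\sigma_v>t]\Pr[\sigma_v>s]$. Integrating over $s$ shows that $I(t)=\int_t^\infty\Pr[\sigma_v>s]\,ds$ satisfies $I(t)\le\Pr[\sigma_v>t]=-I'(t)$. Since $I(0)\le1$, we get $I(t)\le e^{-t}$. Finally, $\Pr[\sigma_v>t]\le I(t-1)$.
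\end{proof}

We now come to the main tool. It says that a vector can be faster than a stored strand only if it is recovered quickly without that strand.

\begin{proposition}\label{prop:compare}
Let $v\neq0$ and $j\in[N]$. If $\E[\sigma_v]<\E[\sigma_{g_j}]$, then $\E[A_{v,j}]<1/w_j$.
\end{proposition}
\begin{proof}
Write $g=g_j$ and $A=A_{v,j}$, and let $p(t)=1-e^{-w_jt}$ and $\alpha(t)=\Pr[A\le t]$. By assumption $v$ is not a multiple of $g$, so $P=\langle v,g\rangle$ has dimension $2$. Let $U(t)=P\cap V_j(t)$. Then $P\cap V(t)$ equals $U(t)+\langle g\rangle$ if $\xi_j\le t$, and it equals $U(t)$ otherwise. Let $\mB_t$ be the event $U(t)\subseteq\langle v\rangle$. Its probability $u(t)$ is nonincreasing in $t$.

Suppose that $\mB_t$ fails and $v\in V(t)$. Then either $U(t)=P$, or $v\notin U(t)$ and hence $\xi_j\le t$. In both cases $g\in V(t)$. Suppose instead that $\mB_t$ holds. Then $v\in V(t)$ if and only if $A\le t$, and $g\in V(t)$ if and only if $\xi_j\le t$. Since $\xi_j$ is independent of $\mB_t$, we obtain
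\[
\Pr[\sigma_v\le t]-\Pr[\sigma_g\le t]\le\Pr[\mB_t\cap\{A\le t\}]-u(t)p(t)\le u(t)\big(\alpha(t)-p(t)\big).
\]
The last step is Harris' inequality: as events about the set of strands read by time $t$, the event $\mB_t$ is decreasing and $\{A\le t\}$ is increasing. Integration gives
\begin{equation}\label{eq:cmp}
0<\E[\sigma_g]-\E[\sigma_v]\le\int_0^\infty u(t)\big(\alpha(t)-p(t)\big)\,dt.
\end{equation}

In particular, $\alpha(t)>p(t)$ for some $t$, so $v$ is in the span of the strands other than $j$. By the Birnbaum--Esary--Marshall theorem, there is $t_0\in[0,\infty)$ with $\alpha\le p$ on $(0,t_0)$ and $\alpha\ge p$ on $(t_0,\infty)$. As $u$ is nonincreasing, the integrand in~\eqref{eq:cmp} is at most $u(t_0)(\alpha(t)-p(t))$ for every $t$. Therefore $0<u(t_0)\,(1/w_j-\E[A])$.
\end{proof}

\section{A Lower Bound from the Number of Distinct Strands}\label{sec:lower}

This section is devoted to the following result.

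\begin{theorem}\label{thm:lower}
Let $G$ have at most $k+r$ distinct strands.
\begin{itemize}
\item[(i)] For every real $W>0$, the vectors $v$ with $\E[\tau_v(G)]\le W$ span a space of dimension at most $W+r$. In particular,
\[
\tmax(G)\ge k-r.
\]
\item[(ii)] If $r<k$ and $G$ has at most $n$ columns, where $n\ge2k$, then
\[
\tmax(G)\ge\frac{n(k-r)}{n-r}.
\]
\end{itemize}
\end{theorem}

Part (i) also covers partial requests: among any $d$ information strands, one needs at least $d-r$ reads in expectation.

The idea of the proof is the following. By Lemma~\ref{lem:sum}, the quantities $w_j+\varepsilon_j$ add up to at most $W+r$, and each stored strand with expectation at most $W$ uses at least one unit of this budget. A further vector with expectation at most $W$ has to be assembled from slower strands. By Proposition~\ref{prop:compare}, it can also be recovered quickly without any one of them. Those strands are then often redundant, and we will see that the vector uses a full unit as well.

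\begin{notation}\label{not:fast}
Fix $W>0$. A nonzero vector $v$ is \textbf{fast} if $\E[\sigma_v]\le1$, that is, if $\E[\tau_v(G)]\le W$. Otherwise it is \textbf{slow}. Let $\mS=\{j: g_j\text{ is slow}\}$, let $F$ be the span of the fast strands, and let $D$ be the dimension of the span of all fast vectors. Put $m=D-\dim F$ and choose fast vectors $v_1,\dots,v_m$ that are linearly independent modulo $F$. For $j\in\mS$ define
\[
C_j=\inf\{t: g_j\in V_j(t)+\langle v_i\rangle\text{ for some }i\in[m]\},\qquad \ell_j=\E[\lambda_{w_j}(C_j)],
\]
where
\[
\lambda_w(s)=\int_{\min(s,2)}^2(1-e^{-wt})\,dt .
\]
Finally, let $b(w)=\max\{1-w,\,1/e\}$.
\end{notation}

Note that $C_j$ is independent of $\xi_j$. The number $\ell_j$ measures how much strand $j$ can contribute to the recovery of $v_1,\dots,v_m$.

\begin{lemma}\label{lem:count}
We have $m\le\sum_{j\in\mS}\ell_j$.
\end{lemma}
\begin{proof}
Fix $t$, and write each $v_i$ with $\sigma_{v_i}\le t$ as a linear combination of strands read by time $t$. A slow strand $j$ that occurs with a nonzero coefficient satisfies $\xi_j\le t$ and $C_j\le t$. Since the $v_i$ are independent modulo $F$,
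\[
|\{i:\sigma_{v_i}\le t\}|\le|\{j\in\mS:\xi_j\le t,\ C_j\le t\}|.
\]
Take expectations and integrate over $0\le t\le2$. The right-hand side becomes $\sum_{j\in\mS}\ell_j$. On the left, each $i$ contributes $2-\E[\min(\sigma_{v_i},2)]\ge1$.
\end{proof}

\begin{lemma}\label{lem:redundant}
For $j\in\mS$ we have $w_j+\varepsilon_j<1$ and $\varepsilon_j\ge b(w_j)\,\E[e^{-w_jC_j}]$.
\end{lemma}
\begin{proof}
Write $w=w_j$. The first claim follows from Lemma~\ref{lem:sum}, as $\E[\sigma_{g_j}]>1$. For the second, we start by showing that
\begin{equation}\label{eq:b}
\E[e^{-wA_{v_i,j}}]\ge b(w)\qquad\text{for all }i\in[m].
\end{equation}
Since $\sigma_{v_i}\ge\min(A_{v_i,j},\xi_j)$ and $v_i$ is fast, \eqref{eq:min} gives the lower bound $1-w$. Since $v_i$ is fast and $g_j$ is slow, Proposition~\ref{prop:compare} and Jensen's inequality give the lower bound $1/e$.

Now consider only the reads of strands other than $j$. For this process, $C_j$ is a stopping time. On the event $C_j<\infty$, let $i$ be the least index with $g_j\in V_j(C_j)+\langle v_i\rangle$. Let $A'$ be the additional time until the reads made after $C_j$ span $v_i$ on their own. Then $Y_j\le C_j+A'$. By the strong Markov property, given the reads up to time $C_j$, the variable $A'$ has the law of $A_{v_i,j}$. Hence \eqref{eq:b} yields $\varepsilon_j=\E[e^{-wY_j}]\ge b(w)\E[e^{-wC_j}]$.
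\end{proof}

To combine the last two lemmas we need two elementary inequalities, which are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:calc}
Let $s\in[0,\infty]$.
\begin{itemize}
\item[(i)] If $0<w\le1/2$, then $\lambda_w(s)\le2we^{-ws}$.
\item[(ii)] If $1/2\le w\le1$, then $\lambda_w(s)\le2w-1+2b(w)e^{-ws}$. For $7/10\le w\le1$, this remains true after subtracting $1/25$ from the right-hand side.
\end{itemize}
\end{lemma}

\begin{proposition}\label{prop:master}
Let $G$ have at most $k+r$ distinct strands. For $j\in\mS$, put $\bar w_j=\min(w_j,1/2)$ and $h_j=\bar w_j+(1-2\bar w_j)\varepsilon_j$. Then $0\le\ell_j<1$ for all $j\in\mS$, and
\begin{equation}\label{eq:master}
k-W\le\sum_{j\in\mS}(1-\ell_j)(1-h_j),\qquad\qquad\sum_{j\in\mS}(1-\ell_j)\le k+r-D.
\end{equation}
\end{proposition}
\begin{proof}
For $j\in\mS$ let $\gamma_j=1-w_j-\varepsilon_j$, which is positive by Lemma~\ref{lem:redundant}. We claim that $\ell_j<1$ and
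\begin{equation}\label{eq:strand}
\gamma_j\le(1-\ell_j)(1-h_j).
\end{equation}
We drop the index $j$. If $w\ge1/2$, Lemmas~\ref{lem:redundant} and~\ref{lem:calc}(ii) give $\ell\le2w-1+2\varepsilon=1-2\gamma$. This proves the claim, as $h=1/2$. If $w<1/2$, then $b(w)=1-w$, and Lemmas~\ref{lem:redundant} and~\ref{lem:calc}(i) give $(1-w)\ell\le2w\varepsilon$. Therefore
\[
0<\gamma=(1-w)(1-\ell)+(1-w)\ell-\varepsilon\le(1-w)(1-\ell)-(1-2w)\varepsilon.
\]
This forces $\ell<1$, and \eqref{eq:strand} follows because $\varepsilon\ge(1-\ell)\varepsilon$.

By Lemma~\ref{lem:sum}, every fast strand has $w_j+\varepsilon_j\ge1$, and
\[
W+N-k=\sum_{j=1}^N(w_j+\varepsilon_j)\ge N-\sum_{j\in\mS}\gamma_j.
\]
Together with~\eqref{eq:strand}, this is the first inequality in~\eqref{eq:master}. For the second, Lemma~\ref{lem:count} and $\dim F\le N-|\mS|$ give
\[
\sum_{j\in\mS}(1-\ell_j)\le|\mS|-m=|\mS|+\dim F-D\le N-D.\qedhere
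\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $h_j\ge0$, \eqref{eq:master} gives $k-W\le k+r-D$, that is, $D\le W+r$. For $W=\tmax(G)$ all the $e_i$ are fast, so $D=k$. This proves (i).

For (ii), let $W=\tmax(G)$. We may assume $W\le k$, because the claimed bound is at most $k$. Then $W/n\le1/2$ and $w_j\ge W/n$, so $h_j\ge W/n$ for all $j\in\mS$. Now \eqref{eq:master} gives $k-W\le r(1-W/n)$, which is the claim.
\end{proof}

\section{Optimal Replication}\label{sec:asym}

In this section $1\le r<k$ and $L=\ln(k/r)$. We first estimate $\tmax(G^x)$ for two families of codes. We then show that, for large $L$, no matrix does appreciably better.

\subsection{Two constructions}

For $0\le w\le1$ and $c\ge1$, let
\[
\pi_c(w)=\prod_{i=1}^c\frac{i}{i+w}.
\]

\begin{lemma}\label{lem:block}
Suppose that $e_1,\dots,e_c$ are read at rate $1$, that $e_1+\dots+e_c$ is read at rate $w\in(0,1]$, and that all other strands are supported outside $[c]$. Then $\E[\sigma_{e_i}]=1-(1-\pi_c(w))/c$ for $i\in[c]$.
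\end{lemma}
\begin{proof}
Among these $c+1$ strands, only the last one to be read is not innovative. The time until $e_1,\dots,e_c$ have all been read is a sum of independent exponential variables with rates $c,c-1,\dots,1$. So the parity strand is last with probability $\pi_c(w)$. By symmetry, each $e_i$ is last with probability $(1-\pi_c(w))/c$. Now apply Lemma~\ref{lem:sum}.
\end{proof}

\begin{proposition}\label{prop:upper}
Let $G=(I_k\mid R)\in\F_q^{k\times(k+r)}$ be one of the following matrices:
\begin{itemize}
\item[(a)] the columns of $R$ are the indicator vectors of a partition of $[k]$ into $r$ blocks, each of size $\lfloor k/r\rfloor$ or $\lceil k/r\rceil$;
\item[(b)] $G$ generates an MDS code.
\end{itemize}
Then for every integer $x\ge1$,
\[
\tmax(G^x)\le k-r+r\Big(\frac1x+e^{-L/x}\Big)+\frac{r^2}{k}.
\]
\end{proposition}
\begin{proof}
Let $w=1/x$ and $W=k+wr$. The information strands then have rate $1$, and the parity strands have rate $w$. We use the inequality $1+w/i\ge(1+1/i)^w$.

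(a) A block of size $c$ has $\pi_c(w)\le(c+1)^{-w}\le e^{-wL}$ and $k/c\ge rk/(k+r)\ge r(1-r/k)$. By~\eqref{eq:wald} and Lemma~\ref{lem:block}, each of its information strands has expectation at most
\[
(k+wr)\Big(1-\frac{1-e^{-wL}}{c}\Big)\le k+wr-r\Big(1-\frac rk\Big)(1-e^{-wL}).
\]
This implies the claimed bound.

(b) A parity strand that is not innovative is preceded by at least $k$ other strands, and hence by at least $k-r+1$ information strands. This has probability at most $\prod_{i=r}^k\frac{i}{i+w}\le e^{-wL}$. By symmetry and Lemma~\ref{lem:sum}, each information strand has $\varepsilon_i\ge r(1-e^{-wL})/k$. Its expectation is therefore $(k+wr)(1-\varepsilon_i)\le k+wr-r(1-e^{-wL})$.
\end{proof}

\subsection{The asymptotic optimum}

For $L>1$, the convex function $\varphi(w)=w+e^{-wL}$ attains its minimum at $w_*=\ln L/L$. Put
\[
\theta_x(L)=\min_{w\ge1/x}\varphi(w)=
\begin{cases}
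1/x+e^{-L/x}&\text{if }x\le L/\ln L,\\
(1+\ln L)/L&\text{otherwise.}
\end{cases}
\]

\begin{theorem}\label{thm:asym}
As $L=\ln(k/r)\to\infty$, uniformly in $q$, in $r\ge1$ and in the integer $x\ge2$, we have
\begin{align*}
T_q(xk+r,k;r)&=k-r+r\,\theta_x(L)+O\Big(\frac{r\ln^2L}{L^2}\Big),\\
T_q(k;r)&=k-r+r\,\frac{1+\ln L}{L}+O\Big(\frac{r\ln^2L}{L^2}\Big).
\end{align*}
Up to the error term, the first value is attained by $G^y$, where $G$ is as in Proposition~\ref{prop:upper} and $y=\min\{x,\lfloor L/\ln L\rfloor\}$. The second is attained in the same sense with $y=\lfloor L/\ln L\rfloor$.
\end{theorem}
\begin{proof}
The second formula follows from the first by letting $x\to\infty$. We use repeatedly that $\varphi'\le1$.

For the upper bound, apply Proposition~\ref{prop:upper} to $G^y$. Matrices of type (a) exist over every field, and $r^2/k=re^{-L}$. If $x\le L/\ln L$, then $\varphi(1/y)=\theta_x(L)$. Otherwise $0\le 1/y-w_*=O(w_*^2)$, so $\varphi(1/y)\le\theta_x(L)+O(w_*^2)$.

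For the lower bound, let $G$ attain $T_q(n,k;r)$ with $n=xk+r$. Put $W=\tmax(G)$ and $\rho=W/n$. By Theorem~\ref{thm:lower}(i) we have $k-r\le W\le k$, and hence
\[
\frac1x-e^{-L}\le\frac{k-r}{xk+r}\le\rho\le\frac12 .
\]
All rates $w_j$ are at least $\rho$. Let $t=L+2\ln L$ and $\delta_j=\Pr[t<\xi_j<Y_j]$. The number of innovative strands first read after time $t$ is $k-\dim V(t)$, which is at most the number of indices $i$ with $e_i\notin V(t)$. By Lemma~\ref{lem:tail},
\[
\sum_j\delta_j\le ke^{1-t}=\frac{er}{L^2}.
\]
Also $e^{-w_jt}=\Pr[\xi_j>t]\le\varepsilon_j+\delta_j$. It follows that $h_j\ge\mu-\delta_j$ for all $j\in\mS$, where
\[
\mu=\min_{\rho\le w\le1/2}\psi(w)\le\frac12,\qquad\psi(w)=w+(1-2w)e^{-wt}.
\]
Since $D=k$, Proposition~\ref{prop:master} gives
\begin{equation}\label{eq:mu}
W\ge k-r+r\mu-\frac{er}{L^2}.
\end{equation}

It remains to bound $\mu$. Let $\kappa=2+2\ln L$, and take $L\ge e$ so large that $\kappa w_*\le1/2$. For $0\le w\le1/2$ we have $\psi(w)\ge w+(1-\kappa w)e^{-wL}$. If $w\ge w_*$, then $we^{-wL}\le w_*/L$, and so $\psi(w)\ge\varphi(w)-\kappa w_*/L$. If $w\le w_*$, minimizing over all real $w$ gives
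\[
\psi(w)\ge w+(1-\kappa w_*)e^{-wL}\ge\frac{1+\ln L+\ln(1-\kappa w_*)}{L}\ge\varphi(w_*)-\frac{2\kappa w_*}{L}.
\]
In both cases $\psi(w)\ge\varphi(w')-2\kappa w_*/L$, where $w'=\max(w,w_*)$. If $w\ge\rho$, then $w'+e^{-L}\ge1/x$, so $\theta_x(L)\le\varphi(w')+e^{-L}$. Thus $\mu\ge\theta_x(L)-O(\ln^2L/L^2)$, and~\eqref{eq:mu} completes the proof.
\end{proof}

\begin{remark}
For fixed $x\ge2$ and $k/r\to\infty$, the largest possible saving with at most $xk+r$ columns and $k+r$ distinct strands is $(1-1/x+o(1))r$ reads. For fixed $r$ and $k\to\infty$, we have $T_q(k;r)=k-r+o(1)$. In particular, the term $r$ in Theorem~\ref{thm:lower}(i) cannot be lowered by any fixed amount.
\end{remark}

\subsection{Systematic matrices}

Whether systematic matrices are always preferable was left open in~\cite{GBRY}. By Example~\ref{ex:nonsys}, this can fail for a fixed code. It does hold close to the bound of Theorem~\ref{thm:lower}.

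\begin{corollary}\label{cor:sys}
Let $G$ have at most $k+r$ distinct strands. The strands $g_j$ with $\E[\tau_{g_j}(G)]\le\tmax(G)$ span a space of codimension at most $50\,(\tmax(G)-k+r)$. Consequently, for fixed $r$ and all sufficiently large $k$, the value $T_q(k;r)$ does not change if only systematic matrices are allowed.
\end{corollary}
\begin{proof}
Take $W=\tmax(G)$, so that $D=k$ and the codimension is $m$. By~\eqref{eq:master},
\[
\sum_{j\in\mS}(1-\ell_j)h_j\le W-k+r.
\]
In view of Lemma~\ref{lem:count}, it suffices to show that $\ell_j\le50(1-\ell_j)h_j$ for $j\in\mS$.

If $w_j\le1/2$, then $\ell_j\le2w_j\le2h_j$ and $\ell_j\le\lambda_{1/2}(0)=2/e<3/4$, which is enough. If $w_j>1/2$, then $h_j=1/2$, and it is enough to have $\ell_j\le24/25$. For $w_j\le7/10$ this follows from $\ell_j\le\lambda_{7/10}(0)<0.93$. For $w_j\ge7/10$ it follows from Lemmas~\ref{lem:redundant} and~\ref{lem:calc}(ii), which give $\ell_j\le2(w_j+\varepsilon_j)-1-1/25$.

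For fixed $r$ and large $k$, Theorem~\ref{thm:asym} gives $T_q(k;r)<k-r+1/50$. Every $G$ with $\tmax(G)<k-r+1/50$ has $m=0$, so some fast strands form a basis of $\F_q^k$. Row operations and a permutation of the columns turn this basis into an identity block. The resulting systematic matrix has the same copy numbers, and its value of $\tmax$ is at most $W$.
\end{proof}

\section{One Extra Strand}\label{sec:one}

For $r=1$, Problem~\ref{prob} with unrestricted length has an exact answer. Define
\[
f_k(w)=k-1+w\Big(1-\frac1k\Big)+\prod_{i=1}^{k-1}\frac{i}{i+w}.
\]
A direct computation shows that
\begin{equation}\label{eq:f}
f_k(w)=(k+w)\Big(1-\frac{1-\pi_k(w)}{k}\Big).
\end{equation}
By~\eqref{eq:wald} and Lemma~\ref{lem:block}, $f_k(w)$ is the value of $\tmax$ for the simple parity code when the parity strand has $w$ times as many copies as each information strand. For example, $f_k(1)=k$, and $f_2(1/2)=23/12$ is the value found in~\cite[Examples~1 and~2]{GBRY}.

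\begin{theorem}\label{thm:one}
For every prime power $q$ and every $k\ge2$, we have $T_q(k;1)=\min_{0\le w\le1}f_k(w)$.
\end{theorem}
\begin{proof}
The upper bound follows by taking rational values of $w$. For the lower bound, let $W=\tmax(G)$. If $N=k$, then $W\ge k=f_k(1)$ by Theorem~\ref{thm:lower}. So let $N=k+1$. Up to a scalar, the strands satisfy exactly one linear relation. After rescaling and relabeling, it reads $g_1+\dots+g_{c+1}=0$, where $2\le c\le k$ and $w_1\ge\dots\ge w_{c+1}$.

Recall that the fast vectors span $\F_q^k$. For $j>c+1$, the strands other than $j$ span a proper subspace. Some fast vector therefore cannot be recovered before time $\xi_j$, and so $w_j\ge1$. Likewise, the strands other than $c$ and $c+1$ span a proper subspace, so some fast vector $v$ lies outside it. Then $A_{v,c}\ge\xi_{c+1}$, whence $\E[A_{v,c}]\ge1/w_{c+1}\ge1/w_c$. By Proposition~\ref{prop:compare}, strand $c$ is fast.

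Let $a=w_c$, let $a'\ge a$ be the mean of $w_1,\dots,w_{c-1}$, and put $Q(t)=1-e^{-w_{c+1}t}$. Since $\ln(1-e^{-wt})$ is concave in $w$,
\begin{align*}
1\ge\E[\sigma_{g_c}]&=\int_0^\infty e^{-at}\Big(1-Q(t)\prod_{j=1}^{c-1}(1-e^{-w_jt})\Big)\,dt\\
&\ge\int_0^\infty e^{-at}\Big(1-Q(t)(1-e^{-a't})^{c-1}\Big)\,dt.
\end{align*}
Now increase $a$ and decrease $a'$, keeping $a+(c-1)a'$ fixed, until both equal a common value $\bar a$. Along the way, the derivative of the last integrand with respect to $a$ is
\[
-te^{-at}\Big(1-Q(t)(1-e^{-a't})^{c-2}\Big)\le0.
\]
Put $w=w_{c+1}/\bar a\in(0,1]$. By Lemma~\ref{lem:block} and~\eqref{eq:f}, after rescaling time, the final value of the integral is $f_c(w)/((c+w)\bar a)$. Hence $w_1+\dots+w_{c+1}=(c+w)\bar a\ge f_c(w)$, and so $W\ge k-c+f_c(w)$.

Finally, $\pi_{c-1}(w)\ge\pi_{c-1}(1)=1/c$ gives
\[
f_{c+1}(w)-f_c(w)=1+\frac{w}{c(c+1)}-\frac{w\,\pi_{c-1}(w)}{c+w}\le1.
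\]
By induction, $k-c+f_c(w)\ge f_k(w)$.
\end{proof}

For $k=2$ the minimum is $1/2+\sqrt2$. Since $\F_2^2$ contains only three strands, this agrees with the optimum for $q=k=2$ found in~\cite{first}. Theorem~\ref{thm:one} can be viewed as the counterpart, for free copy numbers, of the result of~\cite{WY} on $n=k+1$.

We can now answer the question from~\cite[Sections~6.1 and~7]{GBRY} about the best number of identity blocks for the simple parity code.

\begin{corollary}\label{cor:x}
Let $G$ be the systematic generator matrix of the $[k+1,k]$ simple parity code. Then $\tmax(G^x)=f_k(1/x)$, and every integer $x$ that minimizes this value satisfies
\[
x=(1+o(1))\frac{\ln k}{\ln\ln k}\qquad\text{as }k\to\infty.
\]
\end{corollary}
\begin{proof}
The formula was noted above. Let $x$ be optimal, $w=1/x$ and $L=\ln k$. We have $\pi_{k-1}(w)\ge e^{-wH_{k-1}}\ge e^{-w(L+1)}$. Together with the construction in Theorem~\ref{thm:asym} for $r=1$, this gives
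\[
w\Big(1-\frac1k\Big)+e^{-w(L+1)}\le f_k(w)-(k-1)\le(1+o(1))\frac{\ln L}{L}.
\]
The first term on the left shows that $w\le(1+o(1))\ln L/L$. The second shows that, for large $k$, we have $w\ge(\ln L-\ln(2\ln L))/(L+1)$.
\end{proof}

\begin{example}
For $k=1000$ we have $\tmax(G^3)\approx999.422$ and $\tmax(G^4)\approx999.411$, so $x=3$ is already not optimal. The slow growth in Corollary~\ref{cor:x} makes this hard to observe for small $k$.
\end{example}

\section{Discussion and Future Work}\label{sec:future}

We measured the redundancy of a linear code by its number of distinct strands. With this measure, each extra strand lowers $\tmax$ by at most one read below the uncoded value. When $k/r$ is large, replicating the information strands comes close to this limit over every field. The following questions remain open.
\begin{itemize}
\item Theorem~\ref{thm:asym} concerns large values of $k/r$. When $r/k$ is a fixed constant, our upper and lower bounds on $T_q(k;r)/k$ do not meet.
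\item The error term in Theorem~\ref{thm:asym} is too large to separate the two constructions of Proposition~\ref{prop:upper}. It would be interesting to find the next term and to decide whether it depends on $q$.
\item We proved Theorem~\ref{thm:lower}(ii) only for $n\ge2k$. Our bounds also concern the worst request, and we do not know whether the average of the $\E[\tau_{e_i}(G)]$ is always at least $k-r$.
\item The threshold on $k$ that comes from Corollary~\ref{cor:sys} is very large. For $r=1$, Theorem~\ref{thm:one} shows that no threshold is needed. Do systematic matrices suffice for $T_q(k;r)$ for all $k$ and $r$?
\end{itemize}

\appendix
\section{Proof of Lemma~\ref{lem:calc}}\label{app}

For $s\ge2$ we have $\lambda_w(s)=0$, and all claims are immediate. Let $s<2$ and $y=e^{-ws}$. Then $\lambda_w(s)=2+(\ln y-y+e^{-2w})/w$. For any $\beta>0$ we have $\ln y-(1+\beta w)y\le-\ln(1+\beta w)-1$, and therefore
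\begin{equation}\label{eq:tangent}
\lambda_w(s)\le\beta y+2-\frac{\ln(1+\beta w)+1-e^{-2w}}{w}.
\end{equation}

(i) Take $\beta=2w$ and put $z=2w\in(0,1]$. By~\eqref{eq:tangent}, it suffices to show that $z-1+e^{-z}\le\ln(1+z^2/2)$. Both sides vanish at $z=0$. Their derivatives satisfy
\[
1-e^{-z}\le\frac{z}{1+z/2}\le\frac{z}{1+z^2/2}\qquad\text{for }0\le z\le1,
\]
where the first inequality is equivalent to $\tanh(z/2)\le z/2$.

(ii) Take $\beta=2b(w)$. Then~\eqref{eq:tangent} reads $\lambda_w(s)\le2w-1+2b(w)y-\Phi(w)/w$, where
\[
\Phi(w)=\ln\big(1+2wb(w)\big)+1-e^{-2w}-w(3-2w).
\]
Let $w_0=1-1/e$. On $[1/2,w_0]$ we have $b(w)=1-w$ and $1+2w(1-w)\le3/2$, so
\[
\Phi'(w)=\frac{2-4w}{1+2w(1-w)}+2e^{-2w}+4w-3\le\frac{4w_0-2}{3}+\frac2e-1<0.
\]
On $[w_0,1]$ we have $b(w)=1/e$, so
\[
\Phi'(w)=\frac{2}{e+2w}+2e^{-2w}+4w-3\ge\frac2{e+2}+\frac2{e^2}+1-\frac4e>0.
\]
Hence the minimum of $\Phi$ on $[1/2,1]$ is
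\[
\Phi(w_0)>0.3819+0.7175-1.0973>0.
\]
For $7/10\le w\le1$ we get $\Phi(w)/w\ge\Phi(7/10)>0.415+0.753-1.12>1/25$. This proves both claims of (ii). \qed

\end{document}
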